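\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\begin{document}

\title{Sequential Change Detection between Unknown Strongly Mixing Sources: Geometric Mixing Costs a Factor $\log\log\gamma$ in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study change detection under Lorden's criterion for unknown, mutually independent, stationary finite-alphabet sources, given only a bound $a(n)$ on their strong mixing coefficients. At mean time to false alarm $\gamma$, a delay of order $\log\gamma$ is attainable for every pair of distinct sources in the class if and only if $\sum_n 1/\log(1/a(n))<\infty$. Geometric mixing is therefore not enough. For $a(n)$ of order $2^{-cn}$, the optimal delay for the worst pair is $(1+o(1))\,c^{-1}\log_2\gamma\,\log_2\log_2\gamma$. We also find the exact first-order delay for a family of slower rates that includes the stretched exponential ones. One test attains these delays. It uses $a$ and a training sample that may grow arbitrarily slowly, and its guarantees hold with probability tending to one over that sample. The lower bounds hold even for tests that know both sources.
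\end{abstract}

\section{Introduction}
A change detector must react quickly when the law of a data stream switches from $\mu_0$ to $\mu_1$, while keeping the mean time to a false alarm above a level $\gamma$. For known memoryless sources the problem is settled. Page proposed the CUSUM test \cite{page}, Lorden showed that the best delay is asymptotic to $\log\gamma/D(\mu_1\|\mu_0)$ \cite{lorden}, and Moustakides showed that CUSUM is exactly optimal \cite{moustakides}.

Bansal and Papantoni-Kazakos \cite{bansal}, Lai \cite{lai}, and Pergamenchtchikov and Tartakovsky \cite{pt} carried the logarithmic law over to sources with memory. These works assume that the log-likelihood ratio grows linearly after the change. Other laws of delay are known when the post-change observations are not stationary \cite{ltv}.

A second line of work removes the knowledge of the sources. Jacob and Bansal replaced $\mu_1$ by a universal code \cite{jacob}, and Malik and Bansal also replaced a memoryless $\mu_0$ by an empirical estimate \cite{malik}. Gulaguli, Singh and Bansal \cite{gsb}, whose paper is our starting point, took this approach to Markov sources of known order. Saha and Ramdas \cite{saha} treat unknown laws through e-processes, with i.i.d.\ and Markov examples, and Ramdas \cite{ramdas} characterizes detectability in i.i.d.\ models. These results do not say how much memory the logarithmic law can tolerate.

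In this paper we answer that question in terms of strong mixing. We drop the Markov model and all conditions on likelihood ratios. The sources are stationary, mutually independent and finite-valued, and their strong mixing coefficients are at most a given $a(n)$. We prove that logarithmic delay is attainable for all distinct pairs exactly when
\[
\sum_{n\ge1}\frac{1}{\log(1/a(n))}<\infty. \tag{1}
\]
For $a(n)=\min\{1/4,\,A2^{-cn^\theta}\}$ with $A,c>0$, we prove that the optimal delay for the worst pair is asymptotic to
\[
\frac{\log\gamma\,\log\log\gamma}{c}\quad(\theta=1),
\qquad\qquad
\frac{(c^{-1}\log\gamma)^{1/\theta}}{1-2^{1-1/\theta}}\quad(0<\theta<1), \tag{2}
\]
with logarithms to base 2. The pair is held fixed as $\gamma\to\infty$, and the size of the change does not appear in (2).

The main step is the lower bound. We construct geometrically mixing sources that imitate a given memoryless source for $n$ steps with probability at least $2^{-(1+o(1))cn/\log n}$. This also shows that geometric mixing does not make large deviations exponentially rare.

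Section II fixes notation and recalls earlier results. Section III defines the test and analyses it before and after the change. Section IV constructs the worst sources and proves optimality. Section V lists what remains open.

\section{Preliminaries}
Let $\mathcal X$ be a finite alphabet with at least two symbols. A \emph{source} is the law of a stationary sequence $(X_i)_{i\in\mathbb Z}$ over $\mathcal X$. We write $X_i^j=(X_i,\dots,X_j)$, and $\log$ means $\log_2$.

The strong mixing coefficient of a source $\mu$ is
\[
\alpha_\mu(n)=\sup\bigl\{|\mu(E\cap F)-\mu(E)\mu(F)| : E\in\sigma(X_{-\infty}^0),\ F\in\sigma(X_n^\infty)\bigr\}.
\]
The coefficient $\beta_\mu(n)$ is the total variation distance between the joint law of $(X_{-\infty}^0,X_n^\infty)$ and the product of its two marginals. It is the supremum of the same distance over finite blocks. We use three standard facts (see \cite{bradley}). First, $\alpha_\mu\le\min\{\beta_\mu,1/4\}$. Second, the $\beta$ coefficient of a symbol-by-symbol function of countably many independent sequences is at most the sum of their $\beta$ coefficients. Third, if $f(X_{-\infty}^0)$ and $g(X_n^\infty)$ take values in $[0,1]$, then integration over level sets gives
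\[
\mathbb E[fg]\le\mathbb E[f]\,\mathbb E[g]+\alpha_\mu(n). \tag{3}
\]

A \emph{rate} is a nonincreasing sequence $a(n)\in[0,1/4]$, $n\ge1$, that tends to 0. Let $\mathcal M(a)$ be the class of sources with $\alpha_\mu(n)\le a(n)$ for all $n$. Put $H(n)=\log(1/a(n))\in[2,\infty]$ and
\[
G(x)=\#\{n\ge1: a(n)>2^{-x}\},\qquad
\Psi(b)=\sum_{j\ge0}2^jG(b/2^j). \tag{4}
\]
Thus skipping $G(x)$ symbols brings the mixing coefficient down to $2^{-x}$. The sum is finite because $G(x)=0$ for $x\le2$.

We call $a$ \emph{regular} if $G(x)\sim\varphi(x)$ as $x\to\infty$, where $\varphi$ is convex, $\varphi(0)=0$, and $0<\varphi(2x)\le K\varphi(x)$ for all $x>0$ and some constant $K$.

\textbf{Lemma 1:} For every rate,
\[
\Psi(b)\le 2b\sum_{n\le G(b)}1/H(n). \tag{5}
\]
If $a$ is regular, $x_0=x_0(b)\ge1$ and $\log x_0=o(\log b)$, then as $b\to\infty$,
\[
\Psi(b)\sim\sum_{j\ge0:\ b/2^j\ge x_0}2^j\varphi(b/2^j). \tag{6}
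\]
In that case $\Psi$ grows at most polynomially, $\Psi(b)/b\to\infty$, $\sum_na(n)<\infty$, and $\liminf_b\Psi((1-\eta)b)/\Psi(b)\ge1-K\eta$ for $0<\eta\le1/2$.

\textit{Proof:} The index $n$ is counted in $G(b/2^j)$ exactly when $2^j<b/H(n)$. Summing over these $j$ gives (5).

Let $a$ be regular. Since $\varphi(x)/x$ is nondecreasing, the terms $2^j\varphi(b/2^j)$, $0\le j\le\log b$, are nonincreasing in $j$, and each is at least $b\varphi(1)$. Deleting the last $o(\log b)$ of them therefore changes their sum by a factor $1+o(1)$. As $G\sim\varphi$ and $G/\varphi$ is bounded on $[1,\infty)$, we get (6) and $\Psi(b)/b\to\infty$. The doubling condition gives polynomial bounds on $\varphi$, $G$ and $\Psi$, and the bound on $G$ makes $a$ summable. By convexity the slopes of $\varphi$ on $[0,x]$ are at most $\varphi(2x)/x$, so
\[
\varphi((1-\eta)x)\ge(1-K\eta)\varphi(x). \tag{7}
\]
Applying this termwise in (6) gives the last claim. \hfill$\square$

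The rates in (2) are regular with $\varphi(x)=(x/c)^{1/\theta}$. By (6), $\Psi(\log\gamma)$ is asymptotic to the expressions displayed there.

A test first receives a training sample $Y=X_{1-n_0}^0$ from $\mu_0$ and then monitors the continuation $X_1,X_2,\dots$ of the same stream. If the change point is $\nu\ge1$, then $X_\nu^\infty$ has law $\mu_1$ and is independent of the past, as in \cite{bansal,gsb}. Write $E_\nu$ for this expectation and $E_0$ for the case of no change. Lorden's delay of a stopping time $S$, given the training sample, is
\[
\overline{E_1}(S\mid Y)=\sup_{\nu\ge1}\ \operatorname*{ess\,sup}_{X_1^{\nu-1}}\ E_\nu\bigl[(S-\nu+1)^+\mid Y,X_1^{\nu-1}\bigr]. \tag{8}
\]
A family of tests $S(\gamma)$, with training lengths $n_0(\gamma)$, is \emph{valid} for $\mu_0$ if
\[
\mu_0\{E_0(S(\gamma)\mid Y)\ge\gamma\}\to1\quad\text{as }\gamma\to\infty. \tag{9}
\]
For $n_0=0$ these are the classical criteria.

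\subsection{Previous Work}
\textbf{Tests based on codes.} The test of \cite{malik,gsb} stops when
\[
\max_{k\le n}\bigl(-L(X_k^n)-\log\hat\mu_0(X_k^n)-n\lambda\bigr)\ge\log\gamma,
\]
where $L$ is the length function of a universal code and $\hat\mu_0$ is fitted to $Y$. The drift $\lambda>0$ must lie below the divergence rate. We shall see that $D(\mu_1\|\mu_0)$ can vanish for distinct geometrically mixing sources, so we keep the training stage but use a different statistic.

\textbf{Large deviations under mixing.} For bounded stationary sequences, deviations of the sample mean are exponentially rare under $\phi$-mixing \cite{schonmann} and for geometrically ergodic Markov chains \cite{dg}. Bryc and Dembo \cite{bd} proved a large deviation principle for strong mixing rates $\exp(-n(\log n)^{1+\delta})$, $\delta>0$, by approximate subadditivity. This anticipates the sufficiency of (1). For geometric strong mixing, Merlev\`ede, Peligrad and Rio \cite{mpr} bound the probability of a fixed deviation by $\exp(-Cn/(\log n\log\log n))$. Our test borrows the Cantor-like arrangement of blocks from their proof.

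\textbf{Constructions.} Planting typical strings of one source in another is a familiar way to build divergence-rate counterexamples \cite{shields}. Finitely dependent processes defined by a formula whose positivity must then be checked appear in \cite{shearer,agkv}. The induction in Lemma 4 is a one-dimensional relative of the proof of the Lov\'asz local lemma; see \cite{ss}.

\section{A Test For Mixing Sources}
Fix a rate $a$. In this section $\mu_0\in\mathcal M(a)$, and $n_0=n_0(\gamma)\to\infty$ at any speed.

\subsection{Estimating Pre-change Distribution}
List all nonempty words as $w_1,w_2,\dots$ in order of length, so that $|w_i|\le i$. Identify a string $x$ with its empirical frequencies: $x(w)$ is the number of occurrences of $w$ in $x$, divided by $|x|$. For sources or strings, we use the distributional distance (compare \cite{ryabko})
\[
d(\mu,\mu')=\sum_{i\ge1}2^{-i}|\mu(w_i)-\mu'(w_i)|.
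\]

\textbf{Lemma 2:} For every source $\mu$, with $A_m=\sum_{k\le m}\alpha_\mu(k)$,
\[
\mathbb E_\mu\, d(X_1^m,\mu)\le4\sqrt{(1+A_m)/m}. \tag{10}
\]

\textit{Proof:} The frequency of $w$ has bias at most $|w|/m$. Indicators of $w$ at lag $k\ge|w|$ have covariance at most $\alpha_\mu(k-|w|+1)$, so the variance of the frequency is at most $2(|w|+A_m)/m$. Since $\sum_i2^{-i}|w_i|\le2$, Jensen's inequality bounds the left side of (10) by $2/m+\sqrt{2(2+A_m)/m}$. \hfill$\square$

Let $e_m=4\sqrt{(1+\sum_{k\le m}a(k))/m}$, which tends to 0. The estimate $\hat\mu_0$ consists of the frequencies of $Y$. By Lemma 2 and Markov's inequality,
\[
\mathcal T=\{Y:d(\hat\mu_0,\mu_0)\le\sqrt{e_{n_0}}\}
\quad\text{satisfies}\quad
\mu_0(\mathcal T)\ge1-\sqrt{e_{n_0}}. \tag{11}
\]

\subsection{Test}
A \emph{level} is an integer $q$ with $4\le q\le\sqrt{\log\gamma}$ and $2^{-q}\ge\sqrt{e_{n_0}}$. For each level put
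\[
m_q=\min\{m:e_m\le2^{-3q}\},\qquad b_q=\frac{q+1}{q-3}\log\gamma,
\]
and choose the integer $J=J_q\ge1$ for which $v=v_q=b_q/2^J$ lies in $(q,2q]$.

A \emph{frame} of depth 0 is one \emph{cell} of $m_q$ consecutive positions. A frame of depth $j$ consists of two frames of depth $j-1$ separated by $G(2^jv)$ unused positions. The frame of depth $J$ has $2^J$ cells, and its length is
\[
l_q=2^Jm_q+\sum_{i=0}^{J-1}2^iG(b_q/2^i)\le m_qb_q+\Psi(b_q). \tag{12}
\]
A cell with content $x$ is \emph{quiet} if $d(x,\hat\mu_0)\le2\cdot2^{-q}$.

\textbf{Test:} At time $n$, for each level $q$ with $l_q\le n$, lay the frame of depth $J_q$ over the last $l_q$ samples. Stop if, for some such $q$, at most a fraction $1/v_q$ of the cells are quiet. Otherwise take another sample.

We denote this stopping time by $M(\gamma)$.

\subsection{Behaviour Under Pre-change Distribution}
\textbf{Lemma 3:} For every $\mu_0\in\mathcal M(a)$ and $t\ge1$,
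\[
\mu_0(M(\gamma)\le t)\le\sqrt{e_{n_0}}+\frac t\gamma\,\sqrt{\log\gamma}\;2^{-\sqrt{\log\gamma}}. \tag{13}
\]
Hence (9) holds for $M(\gamma)$ uniformly over $\mathcal M(a)$, and $E_0M(\gamma)\ge\gamma$ for all large $\gamma$.

\textit{Proof:} Fix a level. Call a cell with content $x$ \emph{typical} if $d(x,\mu_0)\le2^{-q}$. This notion does not involve $Y$, and on $\mathcal T$ typical cells are quiet. By Lemma 2, a cell is atypical with probability at most $2^{-2q}\le2^{-v}$.

Let $U_j$ be the number of typical cells in a frame of depth $j$, and let $z_j=E_0\,2^{-vU_j}$. Then $z_0\le2\cdot2^{-v}$. By (3), stationarity and the choice of the gaps,
\[
z_j\le z_{j-1}^2+2^{-2^jv}.
\]
Induction gives $z_j\le(3^{2^j}-1)2^{-2^jv}$. By Markov's inequality,
\[
\mu_0(U_J\le2^J/v)\le2^{2^J}z_J\le2^{-b_q(1-3/v)}\le\gamma^{-1-1/q}.
\]
A union bound over times and levels, together with (11), proves (13). Thus $\mu_0(M(\gamma)\le2\gamma)\to0$ uniformly. The remaining claims follow because $E_0(M(\gamma)\mid Y)<\gamma$ forces $\mu_0(M(\gamma)\le2\gamma\mid Y)\ge1/2$. \hfill$\square$

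\subsection{Behaviour Under Post-change Distribution}
\textbf{Theorem 1:} Let $\mu_0\in\mathcal M(a)$, and let $\mu_1\ne\mu_0$ be a source with $A=\sum_n\alpha_{\mu_1}(n)<\infty$. For every $\vartheta>0$ there is $C=C(\vartheta,a,\mu_0,\mu_1)$ such that, for all large $\gamma$ and all $Y\in\mathcal T$,
\[
\overline{E_1}(M(\gamma)\mid Y)\le(1+\vartheta)\,\Psi\bigl((1+\vartheta)\log\gamma\bigr)+C\log\gamma. \tag{14}
\]

\textit{Proof:} Fix $q\ge4$ so large that
\[
4\cdot2^{-q}<d(\mu_0,\mu_1),\qquad \frac{q+1}{q-3}\le1+\vartheta,\qquad
p:=2q\,4^{-q}\sqrt{1+A}\le\min\{1/6,\vartheta/4\}.
\]
This $q$ is a level for all large $\gamma$. Write $l=l_q$.

Call a cell with content $x$ \emph{good} if $d(x,\mu_1)\le2^{-q}$. On $\mathcal T$ a good cell is not quiet. By Lemma 2 and $4/\sqrt{m_q}\le2^{-3q}$, a cell fails to be good with $\mu_1$-probability at most $4^{-q}\sqrt{1+A}$. Call a frame of depth $J$ good if at most a fraction $1/v$ of its cells fail. By Markov's inequality, it is good with probability at least $1-p$. On $\mathcal T$, whatever the history, the test has stopped by the end of the first good frame of post-change samples.

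Let $u(t)$ be the $\mu_1$-probability that $X_1^t$ contains no good frame. Then $u$ is nonincreasing and $u(l)\le p$. Considering the first and last thirds of $X_1^{3t}$ gives
\[
u(3t)\le u(t)^2+\alpha_{\mu_1}(t)\le p\,u(t)+\alpha_{\mu_1}(t)\qquad(t\ge l).
\]
Monotonicity of $\alpha_{\mu_1}$ gives $\sum_{i\ge0}3^il\,\alpha_{\mu_1}(3^il)\le3A/2$. So every partial sum $W$ of $\sum_{i\ge0}3^iu(3^il)$ satisfies $W\le p+3pW+9A/(2l)$, and hence $W\le2p+9A/l$. Therefore
\[
\overline{E_1}(M(\gamma)\mid Y)\le\sum_{t\ge0}u(t)\le l+2l\sum_{i\ge0}3^iu(3^il)\le(1+4p)\,l+18A.
\]
Now use (12). \hfill$\square$

\section{Performance Bounds}
For a lower bound we need a source in $\mathcal M(a)$ that often imitates $\mu_1$ for a long time. Simply inserting bursts of length $N$ with probability $2^{-b}$ creates dependence of that size at distance about $N$. This allows only $N\approx G(b)$, the first term of $\Psi(b)$. To obtain all the terms, we add each burst together with signed corrections, which cancel its effect whenever a sufficiently long part of it is unobserved. The negative corrections are paid for by shorter bursts.

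\subsection{Mixing Processes With Long Runs}
A \emph{design} is a finite list of \emph{types} $j$, one of which has length 1. Type $j$ has:
\begin{itemize}
\item a length $L_j\ge1$ and a weight $\varepsilon_j>0$;
\item a family $\mathcal W_j$ of $r_j\ge1$ nonempty subintervals of $[1,L_j]$, called \emph{windows};
\item an integer \emph{reach} $k_j\ge1$, such that every subinterval of $[1,L_j]$ of length at least $k_j$ contains a window, and so does every prefix or suffix of length at least $k_j/2$.
\end{itemize}
For $\mathcal S\subseteq\mathcal W_j$, let $z_{j,\mathcal S}\in\{0,1\}^{L_j}$ equal 0 on the union of the windows in $\mathcal S$ and 1 elsewhere.

The \emph{tiles} are the word $0$, with weight $w=1$, and for each type the word $1^{L_j}$, with weight $w=\varepsilon_j$. Given $\delta\in(0,1)$, let $\pi(z)$ be the largest value of $\prod_i[(1-\delta)w(t_i)]$ over all ways of writing $z$ as a concatenation $t_1t_2\cdots$ of tiles. Put
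\[
V(k)=\sum_{j:\ k_j\ge k}L_j\,2^{r_j}\varepsilon_j .
\]

\textbf{Lemma 4:} Suppose that $V(1)\le1/2$ and
\[
\sum_j\ \sum_{\emptyset\ne\mathcal S\subseteq\mathcal W_j}\frac{\varepsilon_j}{\pi(z_{j,\mathcal S})}\le\delta. \tag{15}
\]
Then there is a stationary binary process $\xi$ such that, for all $k,s\ge1$ and all types $j$,
\[
\beta_\xi(k)\le3V(k),\qquad P(\xi_0=1)\le V(1),\qquad P(\xi_1=\dots=\xi_{sL_j}=1)\ge\varepsilon_j^s. \tag{16}
\]

\textit{Proof:} Writing $[z]$ for the unit mass at $z$, define a signed measure on $\{0,1\}^{L_j}$ by
\[
\sigma_j=\varepsilon_j\sum_{\mathcal S\subseteq\mathcal W_j}(-1)^{|\mathcal S|}\,[z_{j,\mathcal S}].
\]
Its $\ell^1$ norm is at most $2^{r_j}\varepsilon_j$. It has two further properties.
\begin{itemize}
\item[(a)] Summing out the coordinates of a window $W$ gives the zero measure, since the terms $\mathcal S$ and $\mathcal S\cup\{W\}$ cancel for $W\notin\mathcal S$.
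\item[(b)] The mass of the words that equal 1 on a set $I$ is $\varepsilon_j$ if every window meets $I$, and 0 otherwise. Indeed, the alternating sum then runs over all subsets of the windows that miss $I$.
\end{itemize}

Let $\Lambda\subset\mathbb Z$ be a finite interval. A \emph{piece} is a type $j$ together with a subinterval of $\Lambda$ of length $L_j$. To a family of disjoint pieces, attach the product measure that has $\sigma_j$ on each piece of type $j$ and $[0]$ on each uncovered site. Let $Z_\Lambda$ be the sum of these products over all families, including the empty one. By (a), $Z_\Lambda$ has total mass 1.

\emph{Step 1: positivity.} Write $Z(y)=Z_{[1,|y|]}(y)$, with value 1 for the empty word. Write $y/z$ for $y$ with its suffix $z$ removed. Classifying the families by what covers the last site gives
\[
Z(y)=T(y)+\sum_{\substack{j,\ \mathcal S\ne\emptyset:\\ z_{j,\mathcal S}\text{ suffix of }y}}(-1)^{|\mathcal S|}\varepsilon_jZ(y/z_{j,\mathcal S}),
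\qquad
T(y)=\sum_{\substack{\text{tiles }t:\\ t\text{ suffix of }y}}w(t)Z(y/t). \tag{17}
\]
We show by induction on $|y|\ge1$ that $Z(y)\ge(1-\delta)T(y)\ge0$. If this holds for words shorter than $y$, then all terms of $T(y)$ are nonnegative, and $Z(xt)\ge(1-\delta)w(t)Z(x)$ for every tile $t$ with $|xt|<|y|$. Let $z$ be a suffix of $y$, and let $z=t_1\cdots t_s$ attain $\pi(z)$. Appending $t_1,\dots,t_{s-1}$ to $y/z$ in turn gives
\[
\pi(z)Z(y/z)\le w(t_s)Z(y/t_s)\le T(y).
\]
By (15), the signed sum in (17) is at least $-\delta T(y)$. This completes the induction, so every $Z_\Lambda$ is a probability measure.

\emph{Step 2: the process.} In the marginal of $Z_\Lambda$ on an interval $I$, a family with a piece disjoint from $I$ contributes zero, by (a). So this marginal does not depend on $\Lambda$ once $\Lambda$ extends $\max_jL_j$ sites beyond $I$ on both sides. These marginals are consistent and shift invariant, and they define $\xi$.

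By (b), each family contributes a nonnegative amount to $P(\xi=1\text{ on }I)$. Keeping only the family of $s$ adjacent pieces of type $j$ gives the last bound in (16). For $I=\{0\}$ only single pieces containing 0 contribute, which gives the second bound.

\emph{Step 3: mixing.} Split $\Lambda$ into consecutive intervals $A,\Gamma,B$ with $|\Gamma|=k-1$, and sum out the coordinates in $\Gamma$. Call a piece \emph{live} if none of its windows lies in $\Gamma$. Only families of live pieces contribute, and every live piece meets $A$ or $B$.

A live piece that meets both $A$ and $B$ contains $\Gamma$, so its reach is at least $k$. The families containing a given such piece sum to $Z_{\Lambda'}\otimes\sigma_j\otimes Z_{\Lambda''}$, where $\Lambda'$ and $\Lambda''$ are the intervals on its two sides. By Step 1 this has norm at most $2^{r_j}\varepsilon_j$. The piece has at most $L_j$ positions, so all these families contribute norm at most $V(k)$.

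The other contributing families correspond to the non-overlapping pairs $(\mathcal F,\mathcal F')$, where $\mathcal F$ is a family of live pieces in $A\cup\Gamma$ and $\mathcal F'$ is one in $\Gamma\cup B$. The sum over \emph{all} pairs, overlapping or not, is a product of probability measures: the $A$-marginal of $Z_{A\cup\Gamma}$ times the $B$-marginal of $Z_{\Gamma\cup B}$.

In an overlapping pair, the last piece of $\mathcal F$ and the first piece of $\mathcal F'$ cover $\Gamma$ and share a site. One of them thus has a suffix or prefix of length at least $k/2$ inside $\Gamma$. Being live, it has reach at least $k$. With these two pieces fixed, the sums over the remaining pieces are again probability measures. So overlapping pairs contribute norm at most $2V(k)V(1)\le V(k)$.

Hence the $(A\cup B)$-marginal of $Z_\Lambda$ is within $\ell^1$ distance $2V(k)$, that is, total variation distance $V(k)$, of a product probability measure. Taking $A$ and $B$ long, the same holds for any two finite blocks of $\xi$ on either side of $\Gamma$. By the triangle inequality, their joint law is within $3V(k)$ of the product of its own marginals. \hfill$\square$

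\subsection{Choice Of Weights}
\textbf{Lemma 5:} Let $a$ be regular. There are integers $N_b\sim\Psi(b)$ such that, for every large integer $b$, some stationary binary process $\xi$ satisfies
\[
\beta_\xi\le b^{-2}a,\qquad \beta_\xi(k)=0\ \text{ for }k>G(b),\qquad
P(\xi_0=1)\le b^{-2},\qquad P(\xi_1=\dots=\xi_{N_b}=1)\ge2^{-b}.
\]

\textit{Proof:} Fix $0<\eta<1/(4K)$ and put $\kappa=(1-2K\eta)/(1+3\eta)$. We obtain a run length $N\sim\kappa\Psi(b)$. The lemma then follows by letting $\eta$ decrease to 0 slowly enough with $b$.

Put $B=(\log b)^3$ and
\[
t(x)=\kappa\,\varphi\bigl((x-B)^+\bigr),\qquad F(x)=\sum_{j\ge0}2^j\,t(x/2^j),\qquad N=\lfloor F(b)\rfloor .
\]
Both functions are convex, vanish on $[0,B]$ and increase strictly after $B$. By (7), and by (6) with $x_0=B^2$ and $x_0=1$, we have $N\sim\kappa\Psi(b)$. So $N$ is polynomially bounded in $b$, while $2^{-\sqrt B}$ is eventually below every power of $1/b$.

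Each term of $F(x)$ is at most $t(x)$. Consequently, for $x\ge B$ and integers $s\ge1$,
\[
F(x)\le t(x)\log x,\qquad F(x)\le sF(x/s)+(s-1)\,t(x). \tag{18}
\]
The first bound counts the nonzero terms. For the second, $F(x)-2^{s-1}F(x/2^{s-1})$ is the sum of the first $s-1$ terms, and $2^{s-1}F(x/2^{s-1})\le sF(x/s)$ by convexity, because $2^{s-1}\ge s$.

\emph{The design.} Take one type of each length $n=1,\dots,N$. Let $x=x_n\in(B,b]$ solve $F(x)=n$, and put
\[
\varepsilon_n=2^{-x},\qquad u=\kappa\varphi(x)\ge t(x),\qquad h=\lceil\eta u\rceil,\qquad g=\lceil u\rceil+h.
\]
The windows are the prefix and the suffix of length $\min\{h,n\}$, together with all intervals $[ih+1,ih+g]\subseteq[1,n]$ with integer $i\ge0$. Then $k_n=g+h$ is a reach. By (18), $r_n\le2+n/h\le2+\eta^{-1}\log x$. The estimates below hold for large $b$, uniformly in $n$, because $x_n>B$.

\emph{The bound on $V$.} By (7) and $G\sim\varphi$,
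\[
k_n\le(1+3\eta)u=(1-2K\eta)\varphi(x)\le G((1-\eta)x).
\]
Hence $k_n\le G(b)$ and $a(k_n)>2^{-(1-\eta)x}$. It follows that $V(k)=0$ for $k>G(b)$, and
\[
V(k)\le a(k)\sum_{n\le N}n\,2^{r_n-\eta x_n}\le a(k)N^22^{-\sqrt B}\le\tfrac13b^{-2}a(k).
\]

\emph{Condition (15).} Take $\delta=1/(2N)$. Let $z=z_{n,\mathcal S}$ with $\mathcal S\ne\emptyset$. Let its maximal runs of ones have lengths $n_1,\dots,n_s$, and put $x'=\sum_ix_{n_i}$. Using one tile per run gives $\pi(z)\ge(1-\delta)^N2^{-x'}\ge2^{-x'-1}$. We claim that
\[
x-x'\ge\frac{\eta x}{K\log(2x)}. \tag{19}
\]
This is clear if $s=0$. If $s\ge1$, then $n>h$, so $z$ has at least $h$ zeros. Each of the $s-1$ zero blocks between runs contains a window of length $g\ge u+h$. So $z$ has at least $h+(s-1)u$ zeros, and Jensen's inequality gives
\[
sF(x'/s)\le\sum_in_i\le n-h-(s-1)u.
\]
Applying (18) at the point $\min\{x,x'\}$ gives $F(\min\{x,x'\})\le n-h$. Thus $x'<x$ and $F(x)-F(x')\ge\eta u$. The slopes of $F$ on $[0,x]$ are at most $F(2x)/x\le Ku\log(2x)/x$, which proves (19).

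The left side of (15) is therefore at most
\[
\sum_{n\le N}2^{\,r_n+1-\eta x_n/(K\log(2x_n))}\le N2^{-\sqrt B}\le\delta.
\]
Lemma 4 applies, and $\varepsilon_N\ge2^{-b}$. \hfill$\square$

The next lemma needs no regularity.

\textbf{Lemma 6:} Let $a$ be a rate for which the series (1) diverges. For every integer $R\ge1$ and every $\omega\in(0,1)$, there is a stationary binary process $\xi$ with $\beta_\xi\le\omega a$ and $P(\xi_0=1)\le\omega$ such that, for all large $n$,
\[
\beta_\xi(n)=0\qquad\text{and}\qquad P(\xi_1=\dots=\xi_n=1)\ge2^{-3n/R}.
\]

\textit{Proof:} Divergence implies $a(n)>0$ for all $n$. For $g$ a power of 2, put $r(g)=\lceil4RH(2g)/g\rceil$. By Cauchy condensation $\sum_gg/H(2g)=\infty$, and hence $\sum_g1/r(g)=\infty$. The terms with $r(g)>g$ have a finite sum, so we discard them. Let $g_1<g_2<\cdots$ be the remaining powers of 2 above a large constant $g_*$, and put $r_j=r(g_j)$. Take $\delta=1-2^{-1/(2R)}<1/2$.

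Type 0 has length 1, one window and reach 2. For $j\ge1$, type $j$ has length $L_j=r_jg_j$, is partitioned into $r_j$ windows of length $g_j$, and has reach $2g_j$. Starting from a large $\lambda_0>2$, define the weights by
\[
(1-\delta)\varepsilon_j=2^{-\lambda_jL_j},\qquad \lambda_j=\lambda_{j-1}-\frac1{12Rr_j}.
\]
End the list at the first $J$ with $\lambda_J\le2/R$, which exists by divergence. All the $\lambda_j$ are then at least $1/R$.

Call $-\log[(1-\delta)w(t)]$ the cost of a tile $t$. A zero costs $1/(2R)$. Tile a run of $n$ ones greedily with types $j-1,j-2,\dots,0$, in this order. Fewer than $L_i$ sites remain after type $i$ has been used. So the run costs at most
\[
\lambda_{j-1}n+\sum_{1\le i<j}(\lambda_{i-1}-\lambda_i)L_i=\lambda_{j-1}n+\sum_{1\le i<j}\frac{g_i}{12R}\le\lambda_{j-1}n+\frac{g_j}{12R}.
\]
If $j\ge1$ and $|\mathcal S|=s\ge1$, then $z_{j,\mathcal S}$ has $sg_j$ zeros and at most $s+1$ runs of ones. Using $\lambda_{j-1}L_j=\lambda_jL_j+g_j/(12R)$ and $\lambda_{j-1}\ge1/R$,
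\[
-\log\pi(z_{j,\mathcal S})\le\lambda_{j-1}(L_j-sg_j)+\frac{(s+1)g_j}{12R}+\frac{sg_j}{2R}\le\lambda_jL_j-\frac{sg_j}{4R}.
\]
Since $r_j\le g_j$, the left side of (15) is at most
\[
2\varepsilon_0+2\sum_{j\ge1}\Bigl[\bigl(1+2^{-g_j/(4R)}\bigr)^{g_j}-1\Bigr].
\]
This is below $\delta$ when $\lambda_0$ and $g_*$ are large. For large $g_*$ and $j\ge1$ we also have
\[
L_j2^{r_j}\varepsilon_j\le2L_j\,2^{L_j/g_j-L_j/R}\le2^{-L_j/(2R)}\le a(2g_j)\,2^{-g_j/(4R)}.
\]
Type 0 contributes $2\varepsilon_0$ to $V(1)$ and $V(2)$ only. So $3V(k)\le\omega a(k)$ for all $k$ once $\lambda_0$ and $g_*$ are large. By Lemma 4, a run of $n$ ones has probability at least $\varepsilon_J^{\lceil n/L_J\rceil}\ge2^{-2(n+L_J)/R}$. \hfill$\square$

\subsection{Asymptotic Optimality}
Let $p_0\ne p_1$ be distributions on $\mathcal X$. Let $U$ and $U'$ be i.i.d.\ sequences with marginals $p_0$ and $p_1$, and let $\mu_1$ be the law of $U'$. Take countably many stationary binary processes $\xi^{(i)}$, called \emph{layers}, with $U$, $U'$ and the layers all independent. Let $\mu_0$ be the law of
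\[
X_t=\begin{cases}U'_t&\text{if }\xi^{(i)}_t=1\text{ for some }i,\\ U_t&\text{otherwise.}\end{cases} \tag{20}
\]
Then $\beta_{\mu_0}\le\sum_i\beta_{\xi^{(i)}}$. If $\sum_iP(\xi_0^{(i)}=1)\le\omega<1$, we call $\mu_0$ an \emph{$\omega$-perturbation} of the i.i.d.\ source $p_0$. Its one-symbol marginal then differs from $p_1$, so $\mu_0\ne\mu_1$.

\textbf{Lemma 7:} Suppose that some layer $\xi$ has $\beta_\xi(k_*+1)=0$ and $P(\xi_1=\dots=\xi_N=1)\ge p$. Then for every $n_0\ge0$, every stopping time $S$ and every $\vartheta\in(0,1)$,
\[
\mu_0\bigl\{E_0(S\mid Y)\ge\gamma\ \text{ and }\ \overline{E_1}(S\mid Y)\le(1-\vartheta)N\bigr\}\le\frac{N+k_*}{\vartheta p\gamma}. \tag{21}
\]

\textit{Proof:} Let $\mathcal A=\{\overline{E_1}(S\mid Y)\le(1-\vartheta)N\}$, an event determined by $Y$. Divide the positive times into periods of length $N+k_*$. Call a period \emph{covered} if $\xi=1$ on its first $N$ sites. The periods are covered independently, each with probability at least $p$.

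Condition on all the layers and on the data before a covered period. The next $N$ symbols then have law $\mu_1$, exactly as after a change at the start of that period. On $\mathcal A$, by (8) and Markov's inequality, the test survives these symbols with conditional probability at most $1-\vartheta$. Iterating and then averaging over the layers gives
\[
\mu_0\bigl(\mathcal A\cap\{S>i(N+k_*)\}\bigr)\le(1-\vartheta p)^i.
\]
Hence $E_0[S\mathbf 1_{\mathcal A}]\le(N+k_*)/(\vartheta p)$, and Markov's inequality gives (21). \hfill$\square$

In the next two theorems, probabilities refer to the training sample. In each part (ii), the tests may depend on $\mu_0$ and $\mu_1$ and may use any training length, including $n_0=0$.

\textbf{Theorem 2:} Let $a$ be a regular rate.

(i) If $n_0\to\infty$, then $M(\gamma)$ is valid uniformly over $\mathcal M(a)$. For all distinct $\mu_0,\mu_1\in\mathcal M(a)$ and all $\vartheta>0$, with probability tending to one,
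\[
\overline{E_1}(M(\gamma)\mid Y)\le(1+\vartheta)\,\Psi(\log\gamma). \tag{22}
\]

(ii) Let $p_0\ne p_1$ and $\omega\in(0,1)$, and let $\mu_1$ be i.i.d.\ with marginal $p_1$. There is an $\omega$-perturbation $\mu_0$ of $p_0$ with $\beta_{\mu_0}\le a$, and hence in $\mathcal M(a)$, that has the following property. For every family $S(\gamma)$ valid for $\mu_0$ and every $\vartheta>0$, with probability tending to one,
\[
\overline{E_1}(S(\gamma)\mid Y)\ge(1-\vartheta)\,\Psi(\log\gamma). \tag{23}
\]

In particular, for geometric and stretched exponential rates the optimal delay for the worst pair is given by (2).

\textit{Proof:} Part (i) follows from Lemma 3, Theorem 1 and (11). Indeed, by Lemma 1 the rate is summable, the term $C\log\gamma$ is $o(\Psi(\log\gamma))$, and $\limsup_b\Psi((1+\vartheta)b)/\Psi(b)\to1$ as $\vartheta\to0$.

For (ii), take as layers the processes of Lemma 5 for all integers $b\ge b_*$, where $b_*$ is large and $\sum_{b\ge b_*}b^{-2}\le\omega$. Then $\mu_0$ is an $\omega$-perturbation and $\beta_{\mu_0}\le a$. Given $\gamma$, apply Lemma 7 to the layer $b=\lfloor\log\gamma-\sqrt{\log\gamma}\rfloor$. The right side of (21) is at most
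\[
\vartheta^{-1}(N_b+G(b))\,2^{-\sqrt{\log\gamma}},
\]
which tends to 0 because $N_b$ and $G(b)$ grow at most polynomially in $b$. By Lemma 1, $N_b\sim\Psi(\log\gamma)$. Since $\vartheta$ is arbitrary, (9) gives (23). \hfill$\square$

\textbf{Theorem 3:} Let $a$ be any rate.

(i) Suppose that the series (1) converges and $n_0\to\infty$. Then $M(\gamma)$ is valid uniformly over $\mathcal M(a)$. For all distinct $\mu_0,\mu_1\in\mathcal M(a)$ there is $C<\infty$ such that $\overline{E_1}(M(\gamma)\mid Y)\le C\log\gamma$ with probability tending to one.

(ii) Suppose that the series diverges, and let $p_0,p_1,\omega,\mu_1$ be as in Theorem 2. There is an $\omega$-perturbation $\mu_0$ of $p_0$ with $\beta_{\mu_0}\le a$ such that every family $S(\gamma)$ valid for $\mu_0$ satisfies
\[
\overline{E_1}(S(\gamma)\mid Y)/\log\gamma\to\infty\quad\text{in probability}. \tag{24}
\]

\textit{Proof:} In case (i), $a(n)\le1/H(n)$ is summable, and $\Psi(b)=O(b)$ by (5). Apply Lemma 3, Theorem 1 and (11).

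In case (ii), take one layer from Lemma 6 for each $R\ge1$, with $\omega2^{-R}$ in place of $\omega$. Fix $R$ and apply Lemma 7 to that layer with $N=\lfloor(R/6)\log\gamma\rfloor$, $p=\gamma^{-1/2}$ and $\vartheta=1/2$. The right side of (21) tends to 0. So the delay exceeds $N/2$ with probability tending to one, and $R$ is arbitrary. \hfill$\square$

\textbf{Corollary 1:} For every $c>0$ there is a stationary binary process $\xi$ with $\beta_\xi(n)\le2^{-cn}$ and $P(\xi_0=1)\le1/2$ such that
\[
P(\xi_1=\dots=\xi_n=1)\ge2^{-(1+o(1))\,cn/\log n}. \tag{25}
\]
Moreover, the pairs in Theorems 2(ii) and 3(ii) have divergence rate $D(\mu_1\|\mu_0)=0$.

\textit{Proof:} Let $\xi$ be the maximum of the layers in Theorem 2(ii), with $a(n)=\min\{1/4,2^{-cn}\}$ and $\omega=1/2$. Since $N_b\sim(b\log b)/c$, the least $b$ with $N_b\ge n$ is asymptotic to $cn/\log n$. This gives (25).

In both theorems, the layers cover $[1,n]$ with probability $2^{-o(n)}$. By (20), $\mu_0(x_1^n)\ge2^{-o(n)}\mu_1(x_1^n)$ uniformly in $x_1^n$, so the divergence rate is 0. \hfill$\square$

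Thus, for deviations proportional to $n$, the factor $\log n$ in the inequality of \cite{mpr} cannot be removed, even under geometric $\beta$-mixing.

\section{Conclusion and Future Work}
For finite-alphabet classes defined by a strong mixing rate, condition (1) is the exact boundary of the logarithmic law of delay. For regular rates, the delay for the worst pair is asymptotic to $\Psi(\log\gamma)$, a sum of mixing times over dyadic scales. Knowing both sources does not reduce it.

Several questions remain. We have not determined the first-order delay for rates that are not regular, such as polynomial rates or $2^{-n\log n}$. When (1) holds, we obtain the order $\log\gamma$ but not the best constant for a given pair. The test needs the rate $a$, and its delay bound is not uniform as $\mu_1$ approaches $\mu_0$. Finally, it would be useful to allow dependence across the change point, as in the framework of Lai \cite{lai}.

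\begin{thebibliography}{99}
\bibitem{page} E. S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol. 41, 1954.
\bibitem{lorden} G. Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{moustakides} G. V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol. 14, 1986.
\bibitem{bansal} R. K. Bansal and P. Papantoni-Kazakos, ``An algorithm for detecting a change in a stochastic process,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\bibitem{pt} S. M. Pergamenchtchikov and A. G. Tartakovsky, ``Asymptotically optimal pointwise and minimax quickest change-point detection for dependent data,'' arXiv:1510.02903.
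\bibitem{ltv} Y. Liang, A. G. Tartakovsky and V. V. Veeravalli, ``Quickest change detection with non-stationary post-change observations,'' \emph{IEEE Trans. Inf. Theory}, vol. 69, 2023.
\bibitem{jacob} T. Jacob and R. K. Bansal, ``Sequential change detection based on universal compression algorithms,'' in \emph{Proc. IEEE ISIT}, 2008.
\bibitem{malik} V. Malik and R. K. Bansal, ``Sequential change detection through empirical distribution and universal codes,'' preprint, 2021.
\bibitem{gsb} A. B. Gulaguli, S. Singh and R. K. Bansal, ``Sequential change detection under Markov setup with unknown pre-change and post-change distributions,'' arXiv preprint, October 2025.
\bibitem{saha} A. Saha and A. Ramdas, ``Non-partitioned e-detectors for nonparametric sequential change detection,'' arXiv:2607.28322.
\bibitem{ramdas} A. Ramdas, ``A complete characterization of sequential testability and change detectability in i.i.d.\ models,'' arXiv:2609.05752.
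\bibitem{bradley} R. C. Bradley, ``Basic properties of strong mixing conditions. A survey and some open questions,'' \emph{Probab. Surveys}, vol. 2, 2005.
\bibitem{schonmann} R. H. Schonmann, ``Exponential convergence under mixing,'' \emph{Probab. Theory Related Fields}, vol. 81, 1989.
\bibitem{dg} J. Dedecker and S. Gou\"ezel, ``Subgaussian concentration inequalities for geometrically ergodic Markov chains,'' \emph{Electron. Commun. Probab.}, vol. 20, 2015.
\bibitem{bd} W. Bryc and A. Dembo, ``Large deviations and strong mixing,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 32, 1996.
\bibitem{mpr} F. Merlev\`ede, M. Peligrad and E. Rio, ``Bernstein inequality and moderate deviations under strong mixing conditions,'' in \emph{High Dimensional Probability V}, IMS, 2009.
\bibitem{shields} P. C. Shields, ``Two divergence-rate counterexamples,'' \emph{J. Theoret. Probab.}, vol. 6, 1993.
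\bibitem{shearer} J. B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol. 5, 1985.
\bibitem{agkv} J. Aaronson, D. Gilat, M. Keane and V. de Valk, ``An algebraic construction of a class of one-dependent processes,'' \emph{Ann. Probab.}, vol. 17, 1989.
\bibitem{ss} A. D. Scott and A. D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol. 118, 2005.
\bibitem{ryabko} D. Ryabko and B. Ryabko, ``Nonparametric statistical inference for ergodic processes,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\end{thebibliography}

\end{document}
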